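# Massive Maritime Path Planning Without Exploration: Minimax Regret Under Diverse Traffic

Claude

*Autonomous unpublished manuscript*

***Abstract*—A dispatcher chooses a continuous route for each vessel and observes only a noisy report of its total cost. The ocean is a torus of dimension $d\ge2$. The unknown cost per unit length is independent of heading, bounded away from zero, and bounded in $C^3$ and in the Sobolev space $H^s$, $s\ge3$. It is Lipschitz in a $d_C$-dimensional vessel context. Missions are i.i.d., and their endpoints have a bounded density that is bounded below on short trips and log-Lipschitz in the context. We prove that the minimax regret over $n$ voyages is $n^{(d+2+sd_C)/(2s+d+1+sd_C)}$ up to a factor $\log^4 n$. A greedy rule, which never explores, attains this rate. For one vessel type on the sea surface the rate is $n^{4/(2s+3)}$, whereas one fixed pair of ports can force regret $\sqrt n$. The main step is a stability theorem: routing with an incorrect cost field loses, on average over endpoints, at most a multiple of its squared $H^{1/2}$ error, up to logarithms. This needs no margin condition and allows conjugate points and tied routes.**

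***Index Terms*—Contextual bandit, end-to-end feedback, geodesic, maritime path planning, minimax regret.**

## I. Introduction

Every voyage measures the ocean that it crosses. A center that serves many vessels therefore collects information even when it sends each one along the route it currently believes to be best. This article asks whether that information is enough, and how much any dispatcher must lose while learning.

Zhou *et al.* [1] formulated maritime dispatch as a contextual bandit with a mission–executing–feedback loop. Their arms are ocean subdomains, their stated regret exponent exceeds $3/4$, and they argue that context accelerates learning. The underlying planning task is larger, because its actions are curves and its missions specify endpoints. General contextual bandit theory suggests that both features make learning slower [2]. Even strongly convex losses have minimax regret $n^{(d_C+1)/(d_C+2)}$ under Lipschitz contexts [3].

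Awerbuch and Kleinberg [4], Zhu and Modiano [5], and Maiti *et al.* [6] studied end-to-end feedback on finite graphs. Zhang *et al.* [7] treated adversarial losses with infinite-dimensional features. The worst-case guarantees in these works grow at least as $\sqrt n$.

Bastani *et al.* [8] and Kannan *et al.* [9] showed that diverse contexts can replace exploration in finite-dimensional models. The fast rates in [8], and those of Hu *et al.* [10], [11], assume a margin condition that makes near-ties between the best and second-best actions rare. For curves there is no second-best action. The routes that produce the data also depend on the current estimate, which may be far from correct.

Recovering a function from its integrals along curves is the subject of tomography [12], [13]. On simple manifolds, which have no conjugate points, the normal operator is elliptic of order $-1$ [14]. Our Lemma 1 adapts this known principle to finite smoothness and short interior voyages. Tomography alone does not bound the cost of acting on an estimate.

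Under Assumptions 1 and 2 below, the contributions are as follows.

1) We bound the average routing loss by the squared $H^{1/2}$ error of the cost field, up to logarithms (Theorem 1). The fields need not be close to constant.
2) We show that greedy routing has regret $O(n^{\vartheta}\log^4n)$ (Theorem 2), where
$$\vartheta=\frac{d+2+sd_C}{2s+d+1+sd_C}.\tag{1}$$
3) We prove that every algorithm has worst-case regret $\Omega(n^\vartheta)$, even if it takes detours to survey the ocean (Theorem 3). For $d=2$, this rate is polynomially smaller than the worst-case regret for one fixed pair of ports (Proposition 1).

To our knowledge, neither the stability theorem nor this rate was known. The proofs use the classical corner-cutting argument for geodesics, Rademacher–Menshov chaining, and Assouad's method [15]. Comparing trajectories through maximal functions is an idea of Crippa and De Lellis [16].

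Sections II and III give the model and assumptions. Section IV presents the algorithm and its guarantees, Section V the lower bounds, and Section VI the conclusion. All proofs are in the appendices.

## II. System Model

### A. Ocean and Routes

The ocean is $O=\mathbb R^d/\mathbb Z^d$, $d\ge2$, with flat distance $|x-y|$. A route is a rectifiable curve $\gamma$, of length $|\gamma|$. For a continuous function $f$, let $L_f(\gamma)$ be its integral along $\gamma$ with respect to arc length.

For a positive field $a$, the *excess* of a route from $x$ to $y$ is
$$e_a(\gamma)=L_a(\gamma)-\min_{\gamma':x\to y}L_a(\gamma').$$
A route of zero excess is *$a$-cheapest*. We write $\gamma^a_{xy}$ for such a route, with ties broken by any fixed measurable rule.

### B. Vessel Context

A vessel has a context $c\in[0,1]^{d_C}$ and an unknown cost field $\mu_c$. The case $d_C=0$ describes a single vessel type.

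### C. Mission and Feedback

Fix $\Lambda\ge2$, and put $\bar L=2\Lambda^2\sqrt d$ and $B=2\Lambda\bar L$. Round $t$ has three steps.

1) The dispatcher receives a context $c_t$, an origin $x_t$, and a destination $y_t$.
2) It chooses any route $\gamma_t$ from $x_t$ to $y_t$ with $|\gamma_t|\le\bar L$.
3) It observes only $Y_t\in[0,B]$. The conditional law of $Y_t$ is a fixed function of $(c_t,\gamma_t)$, with mean $L_{\mu_{c_t}}(\gamma_t)$.

## III. Performance Metric

### A. Regret

The regret is
$$\mathrm{RE}_n=\mathbb E\sum_{t=1}^n e_{\mu_{c_t}}(\gamma_t).$$

### B. Smoothness and Traffic Conditions

The Sobolev norms are $\|f\|_{H^\nu}^2=\sum_{\xi\in\mathbb Z^d}(1+|\xi|^2)^\nu|\hat f(\xi)|^2$. Let $\|f\|_{C^3}$ be the largest sup norm of a partial derivative of order at most three, and set
$$\mathcal G(\Lambda)=\{a\in C^3(O):a\ge1/\Lambda,\ \|a\|_{C^3}\le\Lambda\}.$$

*Assumption 1 (Smooth Ocean):* For a given $s\ge3$ and all contexts $c,c'$,
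$$\mu_c\in\mathcal G(\Lambda),\qquad \|\mu_c\|_{H^s}\le\Lambda,\qquad \|\mu_c-\mu_{c'}\|_\infty\le\Lambda|c-c'|.$$

*Assumption 2 (Diverse Traffic):* The missions are i.i.d., and the law of $c_t$ is arbitrary. Given $c_t=c$, the endpoints have a density $p_c$ on $O^2$. Each $p=p_c$ satisfies
$$p\le\Lambda\ \text{ everywhere},\qquad p(x,y)\ge1/\Lambda\ \text{ if }|x-y|\le1/\Lambda.\tag{2}$$
Moreover, $p_c\le \exp(\Lambda|c-c'|)\,p_{c'}$ for all $c,c'$.

The last condition is automatic if endpoints and vessel types are independent. Constants in $\lesssim$, $\asymp$, and $O(\cdot)$ depend only on $d,d_C,s,\Lambda$.

## IV. Proposed Algorithm

### A. Algorithm Description

Fix a smooth even function $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $|\xi|\le1/2$ and vanishes on $|\xi|\ge1$. Let $C_0\ge1$ be the $L^1$ norm of its inverse Fourier transform. Let $\mathcal S_h$ be the set of real trigonometric polynomials $b$ with frequencies $|\xi|\le1/h$ such that
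$$\frac1{2\Lambda}\le b\le2\Lambda,\qquad \|b\|_{C^3}\le C_0\Lambda,\qquad \|b\|_{H^s}\le\Lambda .$$
This set is compact and convex, and contains the constant $1$. Cheapest routes for its members have length at most $\bar L$. Put $q=2s+d+1+sd_C$.

> **Algorithm 1: Greedy Dispatch**
>
> Start with the estimate $\hat\mu_c\equiv1$. For $j=0,1,2,\dots$:
>
> 1. Set $m=2^j$ and $h=m^{-1/q}$.
> 2. In rounds $m\le t<2m$ (epoch $j$), sail the $\hat\mu_{c_t}$-cheapest route.
> 3. Partition the context space into dyadic cubes with common side in $(h^s/2,h^s]$.
> 4. For each cube $W$, find $b_W\in\mathcal S_h$ minimizing $\sum(Y_t-L_b(\gamma_t))^2$ over the rounds of this epoch with $c_t\in W$.
> 5. Set $\hat\mu_c=b_W$ for $c\in W$.

Step 4 is a convex problem. The algorithm uses $s$ and $\Lambda$, but neither the horizon nor the traffic law.

### B. Regret Analysis

We first show that greedy routes are informative, however wrong the field that generates them.

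*Lemma 1:* Let $a\in\mathcal G(\Lambda)$ and let $p$ satisfy (2). For every continuous $f$,
$$\iint L_f(\gamma^a_{xy})^2\,p(x,y)\,dx\,dy\asymp\|f\|_{H^{-1/2}}^2 .$$

*Proof:* See Appendix A. ■

The next result converts estimation error into routing loss.

*Theorem 1 (Stability of Routing):* For all $a,b\in\mathcal G(\Lambda)$ and $0<\delta\le1/2$,
$$\iint e_a(\gamma^b_{xy})\,dx\,dy\lesssim\big(\|a-b\|_{H^{1/2}}^2+\delta\big)\log^3(1/\delta).$$

*Proof:* See Appendix B. ■

For a single pair of endpoints the loss can be of first order in $a-b$, since two distant routes may be nearly tied. However, a route that stays cheapest when prolonged past its destination is protected against such competitors. Few destinations allow only a short prolongation, so averaging supplies the margin that would otherwise have to be assumed.

*Theorem 2 (Regret Bound of Greedy Dispatch):* Under Assumptions 1 and 2, Algorithm 1 satisfies
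$$\mathrm{RE}_n\lesssim n^\vartheta\log^4 n\qquad\text{for all }n\ge2,$$
with $\vartheta$ given by (1).

*Proof:* See Appendix C. ■

## V. Lower Bounds

Deliberate exploration cannot improve this exponent.

*Theorem 3 (Minimax Lower Bound):* For all sufficiently large $n$ and every algorithm, some instance satisfying Assumptions 1 and 2 has $\mathrm{RE}_n\gtrsim n^\vartheta$. Its endpoints can be taken uniform on $O^2$ and independent of the context.

*Proof:* See Appendix D. ■

*Proposition 1 (Fixed Ports):* Suppose that every mission goes from $0$ to $(1/2,0,\dots,0)$. For all sufficiently large $n$ and every algorithm, some instance with i.i.d. contexts satisfying Assumption 1 has $\mathrm{RE}_n\gtrsim n^{(d_C+1)/(d_C+2)}$.

*Proof:* See Appendix D. ■

The exponent $\vartheta$ is smaller than $(d_C+1)/(d_C+2)$ exactly when $(s-1)d_C+2s>d+3$. This always holds for $d=2$ and $s\ge3$.

**TABLE I. Regret exponents for $d=2$**

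| $d_C$ | Diverse traffic, $s=3$ | $s=5$ | $s\to\infty$ | Fixed ports, lower bound |
|---|---|---|---|---|
| 0 | 4/9 | 4/13 | 0 | 1/2 |
| 1 | 7/12 | 1/2 | 1/3 | 2/3 |
| 8 | 28/33 | 44/53 | 4/5 | 9/10 |

## VI. Conclusion and Discussion

In a smooth periodic ocean with diverse traffic, greedy dispatch is minimax optimal up to logarithms. Voyage costs measure an error in $H^{-1/2}$, routing pays for its square in $H^{1/2}$, and these two facts determine the rate. Varied endpoints thus give a precise sense in which context accelerates learning, although additional vessel features slow it down.

The results do not cover rougher fields, coastlines, heading-dependent costs, or a changing ocean. They also require short missions throughout the sea. We have not determined whether the logarithmic factor is necessary.

## Appendix A: Proof of Lemma 1

### A. Rays

Fix $a\in\mathcal G(\Lambda)$ and put $T_0=\Lambda^2\sqrt d$. An *$a$-ray* is a geodesic of the metric $a^2|dx|^2$, traversed at unit Euclidean speed. The ray $X=X_{x,\omega}$ from $x$ in direction $\omega\in S^{d-1}$ solves
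$$\dot X=P/|P|,\qquad \dot P=\nabla a(X),\qquad P(0)=a(x)\omega,\tag{3}$$
and $|P|=a(X)$ throughout. We subtract curves after lifting them to $\mathbb R^d$ from a common starting point. Four facts will be used.

**(R1)** Cheapest routes exist and are rays. Comparison with a segment shows that their length is at most $\Lambda^2|x-y|\le T_0$.

**(R2)** With $V=\nabla\log a$, the pair $(X,\dot X)$ follows the $C^2$ vector field $(\omega,\,V-(V\cdot\omega)\omega)$. Hence $\ddot X$ is bounded, as are the first two $\omega$-derivatives of $X,\dot X,\ddot X$ on $[0,T_0]$. The flow is reversible. It preserves $d\lambda=a(x)^{d-1}dx\,d\omega$, because the spherical divergence of the second component is $-(d-1)V\cdot\omega$.

**(R3)** Put $\Psi_x(t\omega)=X_{x,\omega}(t)-x$. Then $\Psi_x(t\omega)-t\omega=\int_0^t(t-u)\ddot X(u)\,du$. Differentiating in polar coordinates gives
$$|D^i(\Psi_x(v)-v)|\lesssim|v|^{2-i},\qquad i=0,1,2,\quad v\ne0.\tag{4}$$
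Thus $\Psi_x$ is injective on a ball of fixed radius less than $1/4$, and its inverse $\Theta_x$ also satisfies (4). By (R1), every sufficiently short ray is the unique cheapest route between its endpoints.

**(R4)** Let $\omega(y)$ and $T(y)$ be the initial direction and length of $\gamma^a_{xy}$. For measurable $\Phi\ge0$,
$$\int_O\Phi(\omega(y),T(y))\,dy\lesssim\int_{S^{d-1}}\int_0^{T_0}\Phi(\omega,t)\,dt\,d\omega .$$
Indeed, $\{y:(\omega(y),T(y))\in A\}$ lies in the image of $A$ under the Lipschitz map $(\omega,t)\mapsto X_{x,\omega}(t)$.

### B. Integrals Along Rays

For continuous $f$, define
$$Q_\sigma(f)=\int\Big(\int_0^\sigma f(X_{x,\omega}(t))\,dt\Big)^2d\lambda .$$

*Lemma 2:* We have $Q_\sigma(f)\lesssim\sigma\|f\|^2_{H^{-1/2}}$ for $0<\sigma\le T_0$. There is a constant $\sigma_0>0$ such that $Q_\sigma(f)\gtrsim\sigma^2\|f\|^2_{H^{-1/2}}$ for $0<\sigma\le\sigma_0$.

*Proof:* Let $\sigma$ be small. Invariance of $\lambda$ gives
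$$Q_\sigma(f)=2\int_0^\sigma(\sigma-t)\int f(x)f(X_{x,\omega}(t))\,d\lambda\,dt=2\langle f,Kf\rangle .$$
The operator $K$ is self-adjoint by reversibility. Substituting $w=\Psi_x(t\omega)$ shows that its kernel is
$$K(x,x+w)=a(x)^{d-1}k(\Theta_xw)\det D\Theta_x(w),\qquad k(v)=(\sigma-|v|)_+|v|^{1-d}.$$
Put $\alpha=a^{(d-1)/2}$, $K_0(x,x+w)=\alpha(x)\alpha(x+w)k(w)$, and $K_1=K-K_0$. Let $J$ be the Fourier multiplier $(1+\sigma^2|\xi|^2)^{1/2}$.

*Main term.* We have
$$2\hat k(\xi)=\int_{S^{d-1}}\Big|\int_0^\sigma e^{2\pi i t\xi\cdot\omega}dt\Big|^2d\omega\asymp\frac{\sigma^2}{1+\sigma|\xi|}.$$
To see this, note that the integrand is at most $\sigma^2\min\{1,|\sigma\xi\cdot\omega|^{-2}\}$, and is of order $\sigma^2$ where $|\sigma\xi\cdot\omega|\le1/4$. The band $|\omega_1|\le u$ has measure $\asymp u$ for $u\le1$.

Multiplication by $\alpha^{\pm1}$ is bounded, uniformly in $\sigma\le1$, for the norms $\|J^\nu\cdot\|_2$ with $\nu=0,1$. Interpolation and duality give the same for $\nu=-1/2$. Hence
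$$\langle f,K_0f\rangle\asymp\sigma^2\|J^{-1/2}f\|_2^2 .$$

*Remainder.* The function $k$ is locally Lipschitz off the origin. Off the sphere $|v|=\sigma$, it satisfies $|D^ik(v)|\lesssim\sigma|v|^{1-d-i}$ for $i\le2$. The kernel $K_1(x,x+w)$ is supported in $|w|\le\sigma$, and (4) gives
$$|K_1|\lesssim\sigma|w|^{2-d},\qquad |\nabla_wK_1|\lesssim\sigma|w|^{1-d}+\sigma^{1-d}\,\mathbf 1\{|w|\ge\sigma-C\sigma^2\}.$$
The first bound shows that the weak gradient has no singular part at $w=0$. The two majorants have integrals $O(\sigma^3)$ and $O(\sigma^2)$ over $|w|\le\sigma$.

Since $K_1$ is self-adjoint, $K_1f(y)=\int K_1(x,y)f(x)\,dx$. Young's inequality now gives $\|JK_1\|_{L^2\to L^2}\lesssim\sigma^3$. Interpolating with the adjoint bound yields
$$|\langle f,K_1f\rangle|\lesssim\sigma^3\|J^{-1/2}f\|_2^2 .$$

Therefore $Q_\sigma(f)\asymp\sigma^2\|J^{-1/2}f\|_2^2$ for $\sigma\le\sigma_0$. Both claims follow in this range from
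$$\sigma(1+|\xi|^2)^{1/2}\le(1+\sigma^2|\xi|^2)^{1/2}\le(1+|\xi|^2)^{1/2}.$$
For $\sigma_0<\sigma\le T_0$, split the ray into boundedly many short pieces and use invariance of $\lambda$. ■

The upper bound in Lemma 1 follows from (R4) and Lemma 2. For the lower bound, decrease $\sigma_0$ so that $\sigma_0\le1/\Lambda$ and (R3) applies. Restrict the integral to $y=X_{x,\omega}(t)$ with $\sigma_0/2\le t\le\sigma_0$. This parametrization is injective with Jacobian bounded below, the ray equals $\gamma^a_{xy}$, and $p\ge1/\Lambda$. The integral is therefore $\gtrsim\int_{\sigma_0/2}^{\sigma_0}Q_t(f)\,dt\gtrsim\|f\|^2_{H^{-1/2}}$. ■

## Appendix B: Proof of Theorem 1

Put $f=b-a$. For a unit-speed curve $\gamma:[0,T]\to O$, define
$$g(\gamma)=\sup_{0\le t\le T}\Big(|f(\gamma(t))|+\Big|\int_0^t\nabla f(\gamma(u))\,du\Big|\Big).$$
Reversing $\gamma$ changes $g$ by at most a factor of two. For any Lipschitz vector function $z$ and $t\le T$, integration by parts gives
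$$\Big|\int_0^t\nabla f(\gamma)\cdot z\Big|\le g(\gamma)\Big(\|z\|_\infty+\int_0^T|\dot z|\Big).\tag{5}$$
Let $G(x,\omega)$ be the value of $g$ on the $a$-ray $X_{x,\omega}|_{[0,T_0]}$. This function is continuous.

### A. Three Estimates

*Lemma 3:* $\iint G^2\,dx\,d\omega\lesssim\|f\|_{H^{1/2}}^2\log^2(1/\delta)+\delta$.

*Proof:* We have $f(X(t))=f(x)+\int_0^t\nabla f(X)\cdot\dot X$. Since $\ddot X$ is bounded, integration by parts gives
$$G(x,\omega)\lesssim|f(x)|+\sup_{t\le T_0}\Big|\int_0^t\nabla f(X)\Big|.$$
For $0\le l\le\lceil\log_2(1/\delta)\rceil$, divide $[0,T_0]$ into $2^l$ equal intervals. Each $[0,t]$ is a union of at most one interval per level and a remainder of length $O(\delta)$. The remainder contributes $O(\delta)$.

By invariance and Lemma 2, the largest integral at level $l$ has squared $L^2(\lambda)$ norm at most
$$2^l\sum_{i=1}^dQ_{2^{-l}T_0}(\partial_if)\lesssim\|f\|_{H^{1/2}}^2.$$
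Summing the norms over the levels proves the claim. ■

*Lemma 4:* Let $\gamma$ be an $a$-ray and $\gamma'$ a $b$-ray from the same point, with lengths $T,T'\le T_0$. Put $\theta=|\dot\gamma(0)-\dot\gamma'(0)|$. On $[0,\min(T,T')]$,
$$|\gamma-\gamma'|+|\dot\gamma-\dot\gamma'|\lesssim\theta+g(\gamma).\tag{6}$$
Suppose also that they have the same destination and are cheapest for $a$ and $b$, respectively. With $\theta'=|\dot\gamma(T)-\dot\gamma'(T')|$,
$$|T-T'|\lesssim\theta+g(\gamma),\qquad \theta\lesssim\theta'+g(\gamma).\tag{7}$$

*Proof:* By (3),
$$P'(t)-P(t)=P'(0)-P(0)+\int_0^t[\nabla b(\gamma')-\nabla b(\gamma)]+\int_0^t\nabla f(\gamma).$$
The initial difference is $O(\theta+g(\gamma))$, and $|\dot\gamma'-\dot\gamma|\lesssim|P'-P|$. Gronwall's inequality gives (6).

At time $\min(T,T')$, one route is at the destination and the other is within $O(\theta+g(\gamma))$ of it. The remaining piece is cheapest, so (R1) bounds its length $|T-T'|$. Since rays have bounded curvature, (6) then gives $\theta'\lesssim\theta+g(\gamma)$. Applying this to the reversed routes proves the last inequality. ■

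Let $t_a(x,\omega)\le T_0$ be the largest $t$ for which $X_{x,\omega}|_{[0,t]}$ is cheapest. The *slack* of an $a$-cheapest route with initial direction $\omega$ and length $T$ is
$$r=\min\{T,\ t_a(x,\omega)-T\}.$$

*Lemma 5:* In the second part of Lemma 4, if $\gamma$ has slack $r>0$, then
$$\theta'\lesssim\sqrt{e_a(\gamma')/r}+g(\gamma').$$

*Proof:* Let $y$ be the destination and put $\rho=r/\Lambda^2$. By (R1), $\rho\le T'$. Prolong $\gamma$ as an $a$-ray by length $\rho$, and let $\zeta$ be $\gamma'$ followed by this prolongation. The prolonged $\gamma$ is still cheapest, so $e_a(\zeta)=e_a(\gamma')$.

Put $\phi(t)=(1-|t-T'|/\rho)_+$ and $F(u)=L_a(\zeta+\phi u)$ for $u\in\mathbb R^d$. The deformation fixes both endpoints, so $F(u)\ge F(0)-e_a(\gamma')$. On $|u|\le\rho/2$, the deformed speed lies in $[1/2,3/2]$, which gives $|\nabla F|\lesssim1$ and $|D^2F|\lesssim1/\rho$. Taking $u$ to be a small constant multiple of $-\rho\nabla F(0)$ yields
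$$|\nabla F(0)|^2\lesssim e_a(\gamma')/\rho.\tag{8}$$

The gradient is
$$\nabla F(0)=\int\big[\phi\,\nabla a(\zeta)+\dot\phi\,a(\zeta)\dot\zeta\big].$$
By (3), the prolongation contributes $-a(y)\dot\gamma(T)$. On $\gamma'$, write $a=b-f$. The $b$-part contributes $b(y)\dot\gamma'(T')$, and the $f$-part is $O(g(\gamma'))$ by (5). Hence
$$\nabla F(0)=a(y)\big(\dot\gamma'(T')-\dot\gamma(T)\big)+O(g(\gamma')).$$
Combining this with (8) proves the lemma. ■

### B. Completion of the Proof

Fix $x$ and suppress it in $G$. Let $G^*\ge G$ be the Hardy–Littlewood maximal function of $G$ on the sphere. We use two standard inequalities [17]. First, $\|G^*\|_{L^2(S^{d-1})}\lesssim\|G\|_{L^2(S^{d-1})}$. Second, if $I\in C^1(S^{d-1})$ and $|\nabla I|\lesssim G$, then
$$|I(\omega)-I(\omega')|\lesssim|\omega-\omega'|\big(G^*(\omega)+G^*(\omega')\big).\tag{9}$$

Fix $y\ne x$. Let $\gamma=\gamma^a_{xy}$ and $\gamma'=\gamma^b_{xy}$ have initial directions $\omega,\omega'$, lengths $T,T'$, and slacks $r,r'$ in their respective fields. Put $H=G^*(\omega)+G^*(\omega')$, and let $\tilde\gamma$ be the $a$-ray from $x$ in direction $\omega'$.

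By (6), the difference $z=\gamma'-\tilde\gamma$ satisfies $|z|+|\dot z|\lesssim G(\omega')$ on $[0,T']$. Since $f$ and $\nabla f$ are Lipschitz, $g(\gamma)+g(\gamma')\lesssim H$.

Define $I(\omega,t)=\int_0^tf(X_{x,\omega})$ along $a$-rays. The sum of the two excesses is
$$\begin{aligned}S&:=e_a(\gamma')+e_b(\gamma)=L_f(\gamma)-L_f(\gamma')\\&=[I(\omega,T)-I(\omega',T)]+[I(\omega',T)-I(\omega',T')]+\int_0^{T'}[f(\tilde\gamma)-f(\gamma')].\end{aligned}$$
We bound the three terms in order.

1) By (5) and (R2), $|\nabla_\omega I(\cdot,T)|\lesssim G$. The first term is $O(\theta H)$ by (9).
2) The second is at most $|T-T'|G(\omega')\lesssim\theta H+H^2$, by (7).
3) The third equals $-\int_0^{T'}\nabla f(\tilde\gamma)\cdot z+O(\|z\|_\infty^2)$, which is $O(H^2)$ by (5).

Thus $S\lesssim\theta H+H^2$.

Suppose that $\bar r=\max(r,r')>0$. Apply Lemma 5, exchanging $a$ and $b$ if $r'>r$. With (7), this gives $\theta\lesssim\sqrt{S/\bar r}+H$. Hence $S\lesssim H\sqrt{S/\bar r}+H^2$, and so $S\lesssim H^2/\bar r$. We also have $S\lesssim1$. In all cases, therefore,
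$$e_a(\gamma')\lesssim\mathbf 1\{r\le\delta\}+\frac{G^*(\omega)^2}{\max(r,\delta)}+\frac{G^*(\omega')^2}{\max(r',\delta)}.$$

Integrate over $y$, using (R4) for $a$ on the first two terms and for $b$ on the third. Along each ray, the slack is the distance from the length to the ends of $[0,t_a]$, or of $[0,t_b]$. The integration over lengths consequently gives
$$\int_O e_a(\gamma^b_{xy})\,dy\lesssim\delta+\log(1/\delta)\int_{S^{d-1}}G^*(\omega)^2\,d\omega .$$
The maximal inequality, integration over $x$, and Lemma 3 finish the proof. ■

## Appendix C: Proof of Theorem 2

We use the following least-squares bound [18, Ths. 9.5 and 11.5]. Take $N\ge1$ i.i.d. observations with responses in $[0,B]$ and regression function $\eta$. Let $\hat\eta$ minimize empirical squared error over a class $\mathcal F$ of $[0,B]$-valued functions contained in a vector space of dimension $D\ge1$. In the $L^2$ norm of the covariate law,
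$$\mathbb E\|\hat\eta-\eta\|^2\le2\inf_{u\in\mathcal F}\|u-\eta\|^2+C_B\frac{D\log(2N)}N.\tag{10}$$
All true and fitted fields lie in $\mathcal G(2C_0\Lambda)$. We apply Lemma 1 and Theorem 1 with this larger constant.

Fix an epoch with parameters $m,h$, and a cube $W$ of probability $\pi_W>0$. Condition on the earlier epochs and on the set of $N$ rounds in this epoch with $c_t\in W$. The partitions are nested, so all these rounds use one field $a$. Their triples $(x_t,y_t,Y_t)$ are i.i.d.

*Regression function.* Put $\bar\mu=\mathbb E[\mu_c\mid c\in W]$. The endpoint density $\bar p=\mathbb E[p_c\mid c\in W]$ satisfies (2). Where $\bar p>0$,
$$\eta(x,y)-L_{\bar\mu}(\gamma^a_{xy})=\mathbb E\Big[L_{\mu_c-\bar\mu}(\gamma^a_{xy})\Big(\frac{p_c(x,y)}{\bar p(x,y)}-1\Big)\Bigm|c\in W\Big]=O(h^{2s}),$$
because both factors are $O(h^s)$.

*Approximation.* Let $b$ be obtained from $\bar\mu$ by the Fourier multiplier $\chi(h\xi)$. Then
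$$\|b\|_{C^3}\le C_0\Lambda,\quad\|b\|_{H^s}\le\Lambda,\quad\|b-\bar\mu\|_\infty\lesssim h,\quad\|b-\bar\mu\|_{H^{-1/2}}^2\lesssim h^{2s+1}.$$
Thus $b\in\mathcal S_h$ after boundedly many epochs. Those initial epochs contribute $O(1)$ regret.

*Estimation.* Apply (10) to the functions $(x,y)\mapsto L_u(\gamma^a_{xy})$, $u\in\mathcal S_h$, with $D\lesssim h^{-d}$. Both directions of Lemma 1 give
$$\mathbb E\|b_W-\bar\mu\|^2_{H^{-1/2}}\lesssim h^{2s+1}+\frac{h^{-d}\log(2m)}{N+1}.\tag{11}$$
This also holds for $N=0$, since the fields are bounded.

If $\|u\|_{H^s}\le2\Lambda$, splitting its Fourier series at $|\xi|=1/h$ gives
$$\|u\|_{H^{1/2}}^2\lesssim\min\{h^{-2}\|u\|^2_{H^{-1/2}},\ h^{-1}\|u\|_2^2\}+h^{2s-1}.$$
Use the first option for $b_W-\bar\mu$, and the second for $\bar\mu-\mu_c$ with $c\in W$. The count $N$ is binomial, so $\mathbb E(N+1)^{-1}\le1/(m\pi_W)$. Summing (11) over the $O(h^{-sd_C})$ cubes with weights $\pi_W$ shows that, for a fresh context $c$,
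$$\mathbb E\|\hat\mu_c-\mu_c\|^2_{H^{1/2}}\lesssim h^{2s-1}+\frac{h^{-d-2-sd_C}\log(2m)}m\lesssim h^{2s-1}\log(2m).$$

Finally, apply Theorem 1 with $\delta=1/(2m)\le h^{2s-1}$ and use $p_c\le\Lambda$. The next epoch has regret
$$\lesssim mh^{2s-1}\log^4(2m)=m^\vartheta\log^4(2m).$$
Summing over dyadic $m\le n$ proves the theorem. ■

## Appendix D: Proofs of the Lower Bounds

We average over finite families of instances, so it suffices to consider deterministic algorithms. Feedback takes values in $\{0,B\}$ and equals $B$ with probability $L_{\mu_c}(\gamma)/B\le1/2$. For Bernoulli laws, $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$. Thus one voyage distinguishes fields $a,b\in\mathcal G(\Lambda)$ with divergence
$$\mathrm{kl}\lesssim L_{a-b}(\gamma)^2/|\gamma|.\tag{12}$$

### A. Proof of Theorem 3

*1) Instances.* Let $h=1/\lceil n^{1/q}\rceil$, and divide $O$ into $h^{-d}$ cubes $U_j$ of side $h$. Fix a nonzero $\psi=\partial_1\psi_0$ with $\psi_0\in C_c^\infty((0,1)^d)$. For a sign vector $\tau$ and a small constant $\kappa>0$, put
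$$f_\tau(x)=\kappa h^s\sum_j\tau_j\psi(x/h-j).$$
Then $\|D^lf_\tau\|_\infty\lesssim\kappa h^{s-l}$ for $l\le\lceil s\rceil$. Interpolation gives $\|f_\tau\|_{H^s}\lesssim\kappa$.

Choose $M\asymp h^{-sd_C}$ contexts $c^1,\dots,c^M$ at mutual distances at least $2h^s$. Draw $c_t$ uniformly from them and draw uniform endpoints independently. For independent uniform sign vectors $\tau^i$, set
$$\mu_c=1+\sum_i(1-|c-c^i|/h^s)_+f_{\tau^i}.$$
For small $\kappa$, both assumptions hold and $|f_\tau|\le1/4$. Let $R$ be the regret averaged over all signs. We will prove $R\gtrsim nh^{2s-1}\asymp n^\vartheta$, so we may assume $R\le nh$.

*2) The signs cannot be estimated.* Consider a route of excess $e$ that spends length $\ell_j$ in the interior of $U_j$. Replacing the part between its first and last visits to the closure of $U_j$ by a segment shows that $\ell_j\lesssim h+e$. Therefore
$$\sum_j\ell_j^2/|\gamma|\lesssim h+e .$$
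By (12) and the chain rule, the divergence between histories caused by flipping one sign, averaged over all signs and coordinates, is
$$\lesssim\frac{\kappa^2h^{2s}(nh+R)}{Mh^{-d}}\lesssim\kappa^2nh^q\le\kappa^2.$$
Fix $\kappa$ so that this average is at most $1/2$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$. Every estimator based on the history therefore gets at least a quarter of the signs wrong in expectation.

*3) A good route reveals a line integral.* Let $f=f_\tau$, $1/8\le|w|\le1/4$, and $\phi(t)=t(1-t)$. Parametrize an admissible route $\gamma$ from $x$ to $x+w$ on $[0,1]$ at constant speed $\ell=|\gamma|$. Define
$$Zf(x,w)=\int_0^1\phi(t)\nabla f(x+tw)\,dt,\qquad A(\gamma)=-\ell^{-2}\int_0^1\dot\phi\,\dot\gamma\,dt.$$
The statistic $A(\gamma)$ is determined by the route alone. We claim that, with $e=e_{1+f}(\gamma)$,
$$|Zf(x,w)-A(\gamma)|^2\lesssim e+h^{2s}.\tag{13}$$

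If the lift of $\gamma$ does not end at $x+w$, then $\ell\ge3/4$ and $e\ge1/4$. The left side of (13) is bounded, so the claim holds in this case.

Otherwise, $z(t)=\gamma(t)-x-tw$ vanishes at both ends, and
$$\|z\|_\infty^2\le\|\dot z\|_2^2=\ell^2-|w|^2\lesssim\ell-|w|.$$
Comparison with the segment gives $e\ge\frac34(\ell-|w|)-Ch^{s-1}\|z\|_\infty$. Hence $\|z\|_\infty\lesssim\sqrt e+h^{s-1}$.

The function $F(u)=L_{1+f}(\gamma+\phi u)$ has bounded gradient and Hessian on $|u|\le1/16$. As in (8), $|\nabla F(0)|\lesssim\sqrt e$. Direct differentiation gives
$$\ell^{-1}\nabla F(0)=\int_0^1\phi\,\nabla f(\gamma)\,dt-A(\gamma)+O(h^s).$$
The integral differs from $Zf(x,w)$ by $O(h^{s-2}\|z\|_\infty)=O(\sqrt e+h^{2s-3})$. Since $s\ge3$, this proves (13).

*4) The line integrals determine the signs.* Let $\mathcal D=O\times\{1/8\le|w|\le1/4\}$. For $\xi\ne0$, the part of this annulus where $|\xi\cdot w|\le1/8$ has measure $\gtrsim1/|\xi|$. On that part, $|\int_0^1\phi(t)e^{2\pi it\xi\cdot w}dt|\gtrsim1$. Plancherel's identity in $x$ gives
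$$\|Zf\|^2_{L^2(\mathcal D)}\gtrsim\sum_\xi|\xi|\,|\hat f(\xi)|^2 .$$
For $f=f_\tau-f_{\tau'}$, the construction gives $f=\partial_1u$ with $\|u\|_2\lesssim h\|f\|_2$. At least half of $\|f\|_2^2$ therefore lies at frequencies $|\xi|\gtrsim1/h$. If $\Delta(\tau,\tau')$ is the fraction of differing signs, it follows that
$$\|Zf_\tau-Zf_{\tau'}\|^2_{L^2(\mathcal D)}\gtrsim\kappa^2h^{2s-1}\Delta(\tau,\tau').\tag{14}$$

*5) Conclusion.* Fix a round $t$. Its preceding history determines the route for every possible mission $(c^i,x,x+w)$. Let $A^i(x,w)$ be the statistic $A$ of that route, and let $\hat\tau^i$ minimize $\|Zf_\tau-A^i\|_{L^2(\mathcal D)}$. Then
$$\|Zf_{\hat\tau^i}-Zf_{\tau^i}\|_{L^2(\mathcal D)}\le2\|Zf_{\tau^i}-A^i\|_{L^2(\mathcal D)}.$$
Combine this with (13) and (14), average over $i$, and take expectations. Step 2 gives
$$\kappa^2h^{2s-1}\lesssim\mathbb E\,e_{\mu_{c_t}}(\gamma_t)+h^{2s}.$$
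For large $n$, the last term can be absorbed into the left side. Summing over $t$ proves the theorem. ■

### B. Proof of Proposition 1

Let $\epsilon=n^{-1/(d_C+2)}$. Draw contexts uniformly from $M\asymp\epsilon^{-d_C}$ points $c^i$ at mutual distances at least $2\epsilon$. For independent uniform signs $\tau_i$, put
$$\mu_c(x)=1+\kappa\epsilon\sin(2\pi x_1)\sum_i\tau_i(1-|c-c^i|/\epsilon)_+ .$$
Assumption 1 holds for small $\kappa$.

The lift of any route ends with first coordinate at least $1/2$ or at most $-1/2$. For type $i$, one of these choices costs at least $1/2+\kappa\epsilon/\pi$. The straight route in the other direction costs $1/2-\kappa\epsilon/\pi$. The sign $\tau_i$ determines which direction is correct.

By (12), flipping $\tau_i$ causes divergence $O(\kappa^2\epsilon^2n/M)=O(\kappa^2)$. For small $\kappa$, Pinsker's inequality shows that each round takes the wrong direction with probability at least $1/4$. The average regret is at least $n\kappa\epsilon/(2\pi)$. ■

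## References

[1] P. Zhou, W. Zhao, J. Li, A. Li, W. Du, and S. Wen, "Massive maritime path planning: A contextual online learning approach," *IEEE Trans. Cybern.*, vol. 51, no. 12, 2021.

[2] A. Slivkins, "Contextual bandits with similarity information," *J. Mach. Learn. Res.*, vol. 15, 2014.

[3] A. Akhavan, K. Lounici, M. Pontil, and A. B. Tsybakov, "A conversion theorem and minimax optimality for continuum contextual bandits," arXiv:2406.05714, 2024.

[4] B. Awerbuch and R. D. Kleinberg, "Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches," in *Proc. STOC*, 2004.

[5] R. Zhu and E. Modiano, "Learning to route efficiently with end-to-end feedback: The value of networked structure," arXiv:1810.10637, 2018.

[6] A. Maiti, Z. Fan, K. Jamieson, L. J. Ratliff, and G. Farina, "Efficient near-optimal algorithm for online shortest paths in directed acyclic graphs with bandit feedback against adaptive adversaries," arXiv:2504.00461, 2025.

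[7] Y.-J. Zhang, H. Qiu, J. Scarlett, and K. Jamieson, "Near-optimal regret in adversarial kernel bandits," arXiv:2605.26585, 2026.

[8] H. Bastani, M. Bayati, and K. Khosravi, "Mostly exploration-free algorithms for contextual bandits," *Manage. Sci.*, vol. 67, 2021.

[9] S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, and Z. S. Wu, "A smoothed analysis of the greedy algorithm for the linear contextual bandit problem," in *Proc. NeurIPS*, 2018.

[10] Y. Hu, N. Kallus, and X. Mao, "Smooth contextual bandits: Bridging the parametric and non-differentiable regret regimes," arXiv:1909.02553, 2019.

[11] Y. Hu, N. Kallus, and X. Mao, "Fast rates for contextual linear optimization," *Manage. Sci.*, vol. 68, 2022.

[12] I. M. Johnstone and B. W. Silverman, "Speed of estimation in positron emission tomography and related inverse problems," *Ann. Statist.*, vol. 18, 1990.

[13] F. Monard, R. Nickl, and G. P. Paternain, "Efficient nonparametric Bayesian inference for X-ray transforms," *Ann. Statist.*, vol. 47, 2019.

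[14] P. Stefanov and G. Uhlmann, "Stability estimates for the X-ray transform of tensor fields and boundary rigidity," *Duke Math. J.*, vol. 123, 2004.

[15] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[16] G. Crippa and C. De Lellis, "Estimates and regularity results for the DiPerna–Lions flow," *J. Reine Angew. Math.*, vol. 616, 2008.

[17] P. Hajłasz and P. Koskela, "Sobolev met Poincaré," *Mem. Amer. Math. Soc.*, vol. 145, no. 688, 2000.

[18] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.
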